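# Sharing the Gain from Collaboration between Business Lines: Two Sharp Thresholds under Optimal Dividends and Excess-of-Loss Reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ independent insurance lines that can pool their reserves, and ask how the gain can be divided so that no subgroup prefers to leave. Reserves follow the diffusion approximation, and claims are positive with finite variance. Each group maximizes its expected discounted total dividends, with unbounded dividend rates and cheap excess-of-loss reinsurance. We give an explicit allocation that lies in the core for all initial reserves. Further properties of the game depend on the index $k=\sum_i\lambda_i\kappa_i^2/(2\delta)$, formed from the claim intensities, the safety loadings and the discount rate. Suppose that each line holds at least its stand-alone dividend barrier. Then the game is convex if $k\le1$, and its Shapley value lies in the core if $k\le k^*\approx2.1626$. Both statements hold for any number of lines and any such claim distributions, and neither constant can be increased. The first constant also has a dynamic meaning: an optimally run group with a positive reserve has a positive long-run dividend rate if and only if $k>1$.

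**Keywords:** optimal dividends, excess-of-loss reinsurance, collaborating lines, core, Shapley value, convex games.

## 1 Introduction

Since de Finetti (1957), an insurer has often been valued by the largest expected discounted dividend stream that it can pay before ruin. In the diffusion model with dynamic reinsurance, this value was computed by Højgaard and Taksar (1999) for proportional contracts and by Asmussen et al. (2000) for excess-of-loss contracts.

More recent work treats two lines that *collaborate* by transferring capital to each other. Albrecher et al. (2017) study compound Poisson reserves. Boonen et al. (2025, 2026) study diffusion reserves with proportional reinsurance. Our starting point is Boonen and Dela Vega (2025), who solve the two-line problem with excess-of-loss reinsurance. For unbounded dividend rates, they express the optimal barrier as a single integral, whether or not the claims are bounded.

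In these models the collaborating lines are fixed in advance. With three or more lines, however, a subgroup could leave and choose its own reinsurance and dividend policy. We ask whether the value of the group can be shared so that this never pays, and whether the standard sharing rule, the value of Shapley (1953), achieves this.

The closest earlier work is Gerber and Shiu (2006). For two possibly correlated Brownian companies without reinsurance, they show that a merger yields a gain if, for each company, the discount rate times the squared coefficient of variation of net income is below 6.87%. Cores have been studied extensively in one-period models of insurance and risk capital (Baton and Lemaire, 1981; Denault, 2001; Artzner et al., 2026; Blier-Wong and Lauzier, 2026). We know of no corresponding results for games in which every coalition solves a dividend and reinsurance problem.

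We work with independent lines, the diffusion approximation, cheap reinsurance, and equally weighted, unbounded dividends. Let $k=\sum_i\lambda_i\kappa_i^2/(2\delta)$, and call a line *fully capitalized* if it holds at least its stand-alone barrier. Our contributions are the following.

1. We give an explicit core allocation for arbitrary initial reserves (Theorem 4.1).

2. For fully capitalized lines, we show that the game is convex if $k\le1$. The same is true if coalitions buy their capital at any common unit price $p\ge1$. Conversely, for every group with $k\ge1$, any two entrants become substitutes once their claims are scaled down far enough (Theorem 4.3).

3. For fully capitalized lines, we show that the Shapley value stays in the core well beyond the convex range, up to the sharp constant $k^*\approx2.1626$ (Theorem 4.4). If $q$ copies are taken of lines with unequal variance-to-drift ratios, it charges some subgroup for capital of order $(\ln q)^2$, although that subgroup needs only order $\ln q$ alone (Theorem 4.5).

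4. We show that the long-run dividend rate is positive exactly when $k>1$. In that case, enlarging the group raises every member's long-run retention in the likelihood ratio order (Theorem 5.1).

Section 2 sets up the model, and Section 3 derives a formula for the gain of collaboration. Sections 4 and 5 state the main results, and Section 6 illustrates them. Section 7 contains their proofs, and Section 8 concludes. The verification argument is in Appendix A.

## 2 Model

Fix a filtered probability space satisfying the usual conditions, with independent Brownian motions $B_i$, $i\in N=\{1,\dots,n\}$. Line $i$ has claim intensity $\lambda_i>0$, safety loading $\kappa_i>0$, initial reserve $x_i\ge0$, and claim size $Y_i>0$ with $\mathbb E[Y_i^2]<\infty$. For a retention level $\pi\in[0,\infty]$, put
$$\mu_i(\pi)=\mathbb E[Y_i\wedge\pi],\qquad \sigma_i^2(\pi)=\mathbb E[(Y_i\wedge\pi)^2].$$
Reinsurance is cheap: the reinsurer also uses the loading $\kappa_i$. A constant $Y_i$ gives the model with proportional reinsurance.

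Capital moves freely within a coalition $S\subseteq N$. Following the reduction in Boonen and Dela Vega (2025), we take its aggregate reserve as the state:
$$dX(t)=\sum_{i\in S}\Big[\lambda_i\kappa_i\mu_i(\pi_i(t))\,dt+\sqrt{\lambda_i}\,\sigma_i(\pi_i(t))\,dB_i(t)\Big]-dC(t),\qquad X(0-)=x.$$

**Definition 2.1.** A strategy is *admissible* if:

- (i) the retentions $\pi_i$ are progressively measurable;
- (ii) the cumulative dividend $C$ is adapted, nondecreasing and right-continuous, with $C(0-)=0$;
- (iii) $X\ge0$, and retentions and dividend payments are zero after $X$ reaches $0$.

For a discount rate $\delta>0$, the value function of $S$ is
$$V_S(x)=\sup\mathbb E\int_{[0,\infty)}e^{-\delta t}\,dC(t).$$

**Definition 2.2.** A *game* is a function $w$ on the subsets of $N$ with $w(\emptyset)=0$.

- Its *core* consists of the vectors $(e_i)$ with $\sum_{i\in S}e_i\ge w(S)$ for all $S$, with equality for $S=N$.
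- It is *convex* if, for all $S$ and all distinct $i,j\notin S$,
$$\partial_{ij}w(S):=w(S\cup\{i,j\})-w(S\cup\{i\})-w(S\cup\{j\})+w(S)\ge0.$$
When this quantity is negative, $i$ and $j$ are *substitutes* for $S$.
- The *Shapley value* $\mathrm{Sh}_i(w)$ is the expected marginal contribution of $i$ to its predecessors in a uniformly random order.

The Shapley value of a convex game lies in its core (Shapley, 1971). Writing $x_S=\sum_{i\in S}x_i$, we consider the games
$$\mathcal V(S)=V_S(x_S),\qquad W_p(S)=\max_{x\ge0}\,[V_S(x)-px],\quad p\ge1.$$
In $\mathcal V$, a coalition uses its own reserves. In $W_p$, it buys its initial capital at the unit price $p$.

## 3 The Gain of Collaboration

For $z>0$, define
$$m_i(z)=\lambda_i\kappa_i\mu_i(\kappa_iz),\qquad v_i(z)=\lambda_i\sigma_i^2(\kappa_iz),$$
$$\rho_i(z)=\frac1\delta\Big[m_i(z)-\frac{v_i(z)}{2z}\Big],\qquad u_i(z)=\frac{\rho_i(z)}z,\qquad k_i=\frac{\lambda_i\kappa_i^2}{2\delta}.$$
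Let $\tilde m_i=m_i(\infty)$ and $\tilde v_i=v_i(\infty)$. For all these quantities, a subscript $S$ denotes the sum over $i\in S$. We call $k_S$ the *index* of $S$. It does not involve the claim distributions.

**Lemma 3.1.** *The function $\rho_i$ is $C^1$, concave and strictly increasing, with $\rho_i'=v_i/(2\delta z^2)$ and $\rho_i(\infty)=\tilde m_i/\delta$. The function $u_i$ is nonincreasing, and $u_i(0+)=\rho_i'(0+)=k_i$. Moreover,*
$$\delta\rho_i(z)=\max_{\pi}\ \lambda_i\Big[\kappa_i\mu_i(\pi)-\frac{\sigma_i^2(\pi)}{2z}\Big],\tag{3.1}$$
*and the maximum is attained at $\pi=\kappa_iz$.*

*Proof.* With $\chi=\min\{1,Y_i/(\kappa_iz)\}$, we have $u_i=k_i\mathbb E[2\chi-\chi^2]$. The derivative of $z(2\chi-\chi^2)$ is $\chi^2$, so $\rho_i'=k_i\mathbb E[\chi^2]$. The first assertions follow because $\chi$ is continuous and nonincreasing in $z$, and tends to $1$ as $z\downarrow0$. For (3.1), note that $\kappa_ir-r^2/(2z)$ is maximized over $r\in[0,Y_i]$ at $r=Y_i\wedge\kappa_iz$. ∎

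For nonempty $S$, set
$$G_S(z)=\int_0^z\frac{\rho_S'(s)}{1+u_S(s)}\,ds,\qquad L_S(z)=\int_z^\infty\frac{\rho_S'(s)}{s+\rho_S(s)}\,ds,\qquad b(S)=G_S(\infty),$$
and let $b(\emptyset)=0$. By Lemma 3.1, $b(S)$ is finite and $L_S$ decreases strictly from $\infty$ to $0$.

The next result is the $n$-line form of the solutions of Asmussen et al. (2000) and Boonen and Dela Vega (2025). Appendix A gives a proof.

**Proposition 3.2.** *The function $V_S$ is concave, $V_S(0)=0$, and*
$$V_S(G_S(z))=\rho_S(z)e^{L_S(z)},\qquad V_S'(G_S(z))=e^{L_S(z)},\qquad z>0,$$
$$V_S(x)=x-b(S)+\tilde m_S/\delta,\qquad x\ge b(S).$$
*The dividend barrier $b(S)$ with retentions $\pi_i=\kappa_iG_S^{-1}(X)$ is optimal, with the controlled reserve taken as a weak solution.*

In particular, $W_1(S)=\tilde m_S/\delta-b(S)$. Since
$$b(S)=\sum_{i\in S}\int_0^\infty\frac{\rho_i'}{1+u_S}\,dz,$$
we have $b(S\cup T)<b(S)+b(T)$ for disjoint nonempty $S$ and $T$. Hence, if every line is fully capitalized, that is, $x_i\ge b(\{i\})$, then
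$$\mathcal V(S)=x_S+W_1(S).\tag{3.2}$$
The gain from collaboration is then the capital that pooling releases.

Our main tool is a representation of $W_p$ that contains no derivative of $\rho_S$. Define
$$f(u)=\ln(1+u)-\frac u{1+u},\qquad\text{so that}\qquad f'(u)=\frac u{(1+u)^2},\quad f''(u)=\frac{1-u}{(1+u)^3},$$
and
$$\Psi(\rho,c)=\int_0^\infty\!\!\int_0^{\rho(z)}\frac{r\wedge c}{(z+r)^2}\,dr\,dz-c\ln p.$$

**Proposition 3.3.** *Let $\zeta_S\in(0,\infty]$ solve $L_S(\zeta_S)=\ln p$. Then*
$$\frac{W_p(S)}p=\int_0^{\zeta_S}\frac{\rho_S\,\rho_S'}{z+\rho_S}\,dz=\max_{c\ge0}\Psi(\rho_S,c).\tag{3.3}$$
*For $p>1$, the unique maximizer is $c=\rho_S(\zeta_S)$. For $p=1$,*
$$W_1(S)=\int_0^\infty f(u_S(z))\,dz.\tag{3.4}$$

*Proof.* By Proposition 3.2, the maximum defining $W_p(S)$ is attained at $x=G_S(\zeta_S)$ and equals $p[\rho_S(\zeta_S)-G_S(\zeta_S)]$. This is the first equality.

Integrating over $z$ first and substituting $r=\rho_S(s)$ gives
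$$\Psi(\rho_S,c)=\int_0^\infty\frac{\rho_S(s)\wedge c}{s+\rho_S(s)}\,\rho_S'(s)\,ds-c\ln p.$$
This is concave in $c$. Its derivative is $L_S(\rho_S^{-1}(c))-\ln p$ for $0<c<\rho_S(\infty)$, and $-\ln p$ for larger $c$. Evaluating at the maximizer $c=\rho_S(\zeta_S)$ gives the second equality. For $p=1$, we have $c=\rho_S(\infty)$, and the inner integral in $\Psi$ equals $f(u_S(z))$. ∎

## 4 Stable Allocations

**Theorem 4.1.** *For every $p\ge1$, the vector*
$$e_i(p)=p\int_0^\infty\frac{\rho_N(z\wedge\zeta_N)}{(1+u_N(z))^2}\,|u_i'(z)|\,dz,\qquad i\in N,\tag{4.1}$$
*lies in the core of $W_p$. If $x_N>0$ and $p=V_N'(x_N)$, then $(px_i+e_i)_{i\in N}$ lies in the core of $\mathcal V$ for every $e$ in the core of $W_p$, and in particular for (4.1).*

If $x_N=0$, then $\mathcal V$ vanishes. Formula (4.1) comes from differentiating (3.3) with respect to a scale factor on the claims of Line $i$. It is thus an Euler allocation in the spirit of Aubin (1981) and Denault (2001).

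Existence of a core allocation extends to the weights and bounded dividend rates of Boonen and Dela Vega (2025). The proof adapts the market-game argument of Shapley and Shubik (1969).

**Proposition 4.2.** *Suppose that Line $i$ pays dividends $C_i$ with weight $a_i>0$, possibly at a rate bounded by $\bar c_i$. Let coalition $S$ maximize $\sum_{i\in S}a_i\mathbb E\int e^{-\delta t}dC_i$ from the reserve $x_S$, with $C=\sum_{i\in S}C_i$. Then the resulting game has a nonempty core.*

We return to the model of Section 2 for the rest of the paper.

**Theorem 4.3.** *Let $p\ge1$, and let $i,j\notin S$ be distinct.*

1. *If $k_S+k_i+k_j\le1$, then $\partial_{ij}W_p(S)\ge0$. Hence $W_p$ is convex whenever $k_N\le1$.*
2. *If $k_S\ge1$ and $Y_i,Y_j$ are replaced by $\varepsilon Y_i,\varepsilon Y_j$, then $\partial_{ij}W_p(S)<0$ for all sufficiently small $\varepsilon>0$. Hence, for every $k>1$, there are three lines with $k_N=k$ for which $W_p$ is not convex.*

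The threshold does not depend on the price of capital. By Theorem 4.1, if $k_N\le1$ and $x_N>0$, the group can pay for each line's capital at the price $p=V_N'(x_N)$ and divide the remainder by $\mathrm{Sh}(W_p)$.

For $p=1$, the Shapley value remains stable on a larger range. The function $uf'(u)-f(u)$ vanishes at $0$, increases on $[0,1]$, and then decreases to $-\infty$. Its unique positive zero $k^*\approx2.1626$ solves
$$\ln(1+k^*)=\frac{k^*(1+2k^*)}{(1+k^*)^2}.$$

**Theorem 4.4.**

1. *If $k_N\le k^*$, then $\mathrm{Sh}(W_1)$ lies in the core of $W_1$.*
2. *For every $k>k^*$, there is a finite set of lines with $k_N=k$ for which $\mathrm{Sh}(W_1)$ lies outside the core.*

*By (3.2), both statements also hold for $\mathcal V$ with fully capitalized lines.*

In large groups, instability needs no special choice of parameters. Since $\mathrm{Sh}_i(W_1)=\tilde m_i/\delta-\mathrm{Sh}_i(b)$, the Shapley value charges Line $i$ for the capital $\mathrm{Sh}_i(b)$. It lies in the core exactly when no coalition $S$ is charged more than $b(S)$. Put $d_i=\tilde v_i/(2\tilde m_i)$ and $\bar d=\tilde v_N/(2\tilde m_N)$.

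**Theorem 4.5.** *Form a group from $q$ independent copies of each line in $N$. As $q\to\infty$, the copies of Line $i$ are together charged*
$$\Big[\frac{\tilde m_i}{2\tilde m_N}(d_i-\bar d)+o(1)\Big](\ln q)^2,$$
*whereas their barrier as a separate coalition is $(d_i+o(1))\ln q$. Unless all $d_i$ are equal, $\mathrm{Sh}(W_1)$ therefore lies outside the core for all large $q$.*

The overcharge per line still tends to zero, as in the approximate stability results of Wooders and Zame (1987).

**Remark 4.6.** The capitalization assumption for $\mathcal V$ in Theorem 4.4 cannot simply be dropped, however small $k_N$ is. Take three lines with $x_1=x_2>b(\{3\})$ and $x_3=0$, and scale the claims of Lines 1 and 2 by $\varepsilon\downarrow0$. Eventually, every coalition other than $\{3\}$ holds at least its barrier. By (3.4), $\mathcal V(S)-x_S$ tends to $\omega=W_1(\{3\})>0$ if $S\supsetneq\{3\}$, and to $0$ otherwise. The Shapley value of this limit gives $\{1,3\}$ only $5\omega/6$.

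## 5 Long-Run Dividends and Reinsurance

The index $1$ also separates two kinds of long-run behavior. Let $X$ be the optimal reserve of a nonempty coalition $S$, started at $x>0$. Put $Z=G_S^{-1}(X)$, so that Line $i$ has retention $\kappa_iZ$. Define
$$h_S(z)=\exp\Big(-\int_1^z\frac{2\,ds}{s+\rho_S(s)}\Big).$$

**Theorem 5.1.**

1. *If $k_S\le1$, then $C(t)/t\to0$ almost surely.*
2. *If $k_S>1$, then $h_S$ is integrable. Almost surely, the empirical distribution of $Z$ on $[0,t]$ converges weakly to the law $\nu_S$ with density proportional to $h_S$, and $C(t)/t\to\int m_S\,d\nu_S>0$.*
3. *If $k_S>1$ and $S\subsetneq T$, then $d\nu_T/d\nu_S$ is strictly increasing.*

Near zero, the reserve behaves like a geometric Brownian motion, and the threshold in parts 1 and 2 is analogous to the growth condition for optimal wealth in Merton (1969). Together with Theorem 4.3, it links the dynamics to the game. If a group's long-run dividend rate is zero, its game $W_p$ is convex. If the rate is positive, any two entrants with claims scaled down far enough are substitutes for it.

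## 6 Numerical Examples

**Two lines that sustain dividends only together.** Take two lines with $Y_i=1$, $\lambda_i=7.5$, $\kappa_i=0.1$ and $\delta=0.05$, so that $k_i=3/4$. Direct integration gives
$$b(S)=10\Big[\frac{k_S}{1+k_S}+\sqrt{\frac{k_S}{1+k_S}}\,\operatorname{arsinh}\sqrt{k_S}\Big].$$
The stand-alone barriers are $9.41$ and the joint barrier is $13.99$, so pooling releases about $4.84$. Alone, each line has long-run dividend rate zero. Together they pay about $0.75$ per unit time, and they buy no reinsurance about 40% of the time.

**A third line makes the Shapley value unstable.** Boonen and Dela Vega (2025) use $\lambda_1=\lambda_2=1$, $\kappa_1=4$, $\kappa_2=2$ and $\delta=0.5$, so $k_1=16$ and $k_2=4$. Give the lines equal weights, add any third line, and scale its claims by $\varepsilon$. By Lemma 7.2 below,
$$\lim_{\varepsilon\downarrow0}\frac{\mathrm{Sh}_3(W_1)}{W_1(\{1,2,3\})-W_1(\{1,2\})}=\frac{\frac16f'(16)+\frac16f'(4)+\frac13f'(20)}{f'(20)}\approx1.125.$$
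For small $\varepsilon$, the entrant receives about 12% more than it contributes, and the two original lines are better off without it.

## 7 Proof of Main Results

### 7.1 Proof of Theorem 4.1

Write $\rho=\rho_N$ and $u=u_N$, and fix a nonempty $S$. The equation $L_S(y(z))=L_N(z)$ defines an increasing $C^1$ bijection $y$ of $(0,\infty)$, with $y(\zeta_N)=\zeta_S$. Put
$$\eta(z)=\rho_S(y(z)),\qquad Q(z)=\frac{\eta(z)}{z+\rho(z)}.$$
Differentiating the equation for $y$ gives $\eta'/(y+\eta)=\rho'/(z+\rho)$. A change of variable in (3.3) then yields
$$W_p(S)=p\int_0^{\zeta_N}Q\rho'\,dz.\tag{7.1}$$
The same identity gives the first equality in
$$-Q'(z)=\frac{\rho_S(y)-y\rho'(z)}{(z+\rho(z))^2}\le\frac{\rho_S(z)-z\rho_S'(z)}{(z+\rho(z))^2}=\frac{\sum_{i\in S}|u_i'(z)|}{(1+u(z))^2}.$$
The inequality uses $\rho'\ge\rho_S'$ and the concavity of $\rho_S$. It is an equality for $S=N$.

Since $Q(\infty)=0$, we may integrate this bound from $z$ to $\infty$ and insert it in (7.1). Tonelli's theorem gives $W_p(S)\le\sum_{i\in S}e_i(p)$, with equality for $S=N$.

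Finally, $\mathcal V(S)\le px_S+W_p(S)$ for every $S$, with equality when $S=N$ and $p=V_N'(x_N)$. This proves the second assertion. ∎

### 7.2 Proof of Proposition 4.2

By the Bondareva–Shapley theorem (Shapley, 1967), a game $w$ has a nonempty core if $\sum_S\beta_Sw(S)\le w(N)$ whenever $\beta_S\ge0$ and $\sum_{S\ni i}\beta_S=1$ for all $i$.

Fix such weights and an admissible strategy $(\pi^S,C^S)$ for each $S$, with reserve $X^S$. For $N$, put $C_i=\sum_{S\ni i}\beta_SC_i^S$, which respects the rate bounds. Let $\pi_i$ be the smallest retention with
$$\sigma_i(\pi_i)=\sum_{S\ni i}\beta_S\,\sigma_i(\pi_i^S).$$

For fixed retentions, the variable $\hat Y=\sum_{S\ni i}\beta_S(Y_i\wedge\pi_i^S)$ lies in $[0,Y_i]$. Minkowski's inequality gives $\mathbb E\hat Y^2\le\sigma_i^2(\pi_i)$. Since $Y_i\wedge\pi_i$ maximizes $r-r^2/(2\pi_i)$ over $[0,Y_i]$, it follows that $\mathbb E\hat Y\le\mu_i(\pi_i)$. This is also clear when $\pi_i\in\{0,\infty\}$.

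The reserve of $N$ thus has the same martingale part as $\sum_S\beta_SX^S$ and at least its drift. Hence $X\ge\sum_S\beta_SX^S\ge0$. If $X$ reaches zero, so does each $X^S$ with $\beta_S>0$. The strategy is therefore admissible, and its payoff is the $\beta$-weighted sum of the coalitions' payoffs. Taking suprema completes the proof. ∎

### 7.3 Proof of Theorem 4.3

#### Computing the mixed derivative

For $(\alpha,\beta)\in[0,1]^2$, let
$$\rho=\rho_S+\alpha\rho_i+\beta\rho_j,\qquad u=\rho/z,\qquad R(\alpha,\beta)=\max_{c\ge0}\Psi(\rho,c).$$
This amounts to multiplying $\lambda_i$ by $\alpha$ and $\lambda_j$ by $\beta$, so Proposition 3.3 applies. For two parameter values, the difference in $\Psi$ is at most $\int|f(u)-f(\hat u)|\,dz$, uniformly in $c$. Hence $R$ is continuous, and it suffices to show that $R_{\alpha\beta}\ge0$ in the open square.

For $p=1$, formula (3.4) gives $R_{\alpha\beta}=\int f''(u)u_iu_j\,dz$. This is nonnegative because $u\le k_S+k_i+k_j\le1$.

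Let $p>1$. The maximizer $c=\rho(\zeta)$ solves
$$\Lambda(\rho,c):=\int_0^\infty\Big(\frac1{z+c}-\frac1{z+\rho(z)}\Big)^+dz=\ln p.\tag{7.2}$$
For $l\in\{i,j\}$, define
$$I_l(z)=\int_z^\infty\frac{\rho_l(s)}{(s+\rho(s))^2}\,ds.$$
The integrands that we differentiate are locally Lipschitz in $(\alpha,\beta,c)$, with constants $O(1\wedge z^{-2})$. They are differentiable in these parameters except at the single point $z=\zeta$. We may therefore differentiate under the integral sign.

This gives $\Lambda_c=-1/(\zeta+c)$ and $\Lambda_\beta=I_j(\zeta)$. By the implicit function theorem, $c_\beta=(\zeta+c)I_j(\zeta)$. Since $\Psi_c=0$ at the maximizer,
$$R_\alpha=\int_0^\infty\frac{\rho\wedge c}{(z+\rho)^2}\,\rho_i\,dz.$$
Differentiating once more,
$$R_{\alpha\beta}=\int_0^\zeta\frac{(z-\rho)\rho_i\rho_j}{(z+\rho)^3}\,dz-2c\int_\zeta^\infty\frac{\rho_i\rho_j}{(z+\rho)^3}\,dz+(\zeta+c)I_i(\zeta)I_j(\zeta).\tag{7.3}$$

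#### Controlling the negative term

Because $\rho_l$ is increasing and $u$ is nonincreasing, for $z\ge\zeta$ we have
$$I_l(z)\ge\frac{\rho_l(z)}{(1+u(z))^2}\int_z^\infty\frac{ds}{s^2}=\frac1{1+u(z)}\cdot\frac{\rho_l(z)}{z+\rho(z)}\ge\frac\zeta{\zeta+c}\cdot\frac{\rho_l(z)}{z+\rho(z)}.$$
By the product rule,
$$I_i(\zeta)I_j(\zeta)=\int_\zeta^\infty\frac{\rho_iI_j+\rho_jI_i}{(z+\rho)^2}\,dz\ge\frac{2\zeta}{\zeta+c}\int_\zeta^\infty\frac{\rho_i\rho_j}{(z+\rho)^3}\,dz.$$
Substituting in (7.3) gives
$$R_{\alpha\beta}\ge\int_0^\zeta\frac{(z-\rho)\rho_i\rho_j}{(z+\rho)^3}\,dz+2\big(\zeta-\rho(\zeta)\big)\int_\zeta^\infty\frac{\rho_i\rho_j}{(z+\rho)^3}\,dz.$$
Both terms are nonnegative, since $\rho(z)\le z$. This proves part 1.

#### Proving sharpness

Scaling $Y_l$ by $\varepsilon$ leaves $k_l$ unchanged. It replaces $u_l(z)$ by $u_l(z/\varepsilon)$, and $\rho_l(z)$ by $\rho_l^\varepsilon(z)=\varepsilon\rho_l(z/\varepsilon)$. In particular, $\rho_i^\varepsilon+\rho_j^\varepsilon\le K\varepsilon$ for a constant $K$. Put
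$$D(a;s,t)=f(a+s+t)-f(a+s)-f(a+t)+f(a).$$
We claim that
$$\lim_{\varepsilon\downarrow0}\frac{\partial_{ij}W_p(S)}{p\,\varepsilon}=\int_0^\infty D\big(k_S;u_i(z),u_j(z)\big)\,dz.\tag{7.4}$$
The right side is negative when $k_S\ge1$, since $f''<0$ on $(1,\infty)$.

For $p=1$, the quotient equals $\int D(u_S(\varepsilon z);u_i(z),u_j(z))\,dz$. As $|f''|\le1$, we have $|D(a;s,t)|\le st$. Since $u_iu_j$ is integrable, dominated convergence gives (7.4).

For $p>1$, let $c_0$ be the maximizer for $S$. For $A\subseteq\{i,j\}$, let $c_\varepsilon$ be the maximizer for $\rho_S+\rho_A^\varepsilon$. From the definition in (7.2),
$$0\le\Lambda(\rho_S+\rho_A^\varepsilon,c)-\Lambda(\rho_S,c)\le K\varepsilon/c.$$
The function $\Lambda(\rho_S,\cdot)$ is nonincreasing, exceeds $\ln p$ below $c_0$, and is less than $\ln p$ above $c_0$. Hence $c_\varepsilon\ge c_0$ and $c_\varepsilon\to c_0$. Concavity in $c$ gives
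$$0\le\Psi(\rho_S+\rho_A^\varepsilon,c_\varepsilon)-\Psi(\rho_S+\rho_A^\varepsilon,c_0)\le(c_\varepsilon-c_0)K\varepsilon/c_0=o(\varepsilon).$$
We may therefore use $c_0$ for all four coalitions.

Choose $z_0>0$ with $\rho_S(z_0)<c_0$. For $z\le z_0$ and small $\varepsilon$, the inner integral of $\Psi$ is the same as for $p=1$, and this range contributes the limit in (7.4). For $z>z_0$, the map $r\mapsto(r\wedge c_0)/(z+r)^2$ is Lipschitz with constant $2/z^2$. This range therefore contributes $O(\varepsilon^2)$ to the second difference. This proves (7.4).

For the last assertion, take one line of index $1$ and two lines of index $(k-1)/2$. ∎

### 7.4 Proof of Theorem 4.4

By (3.4), $W_1$ is an integral of the games $A\mapsto f(u_A(z))$, and the Shapley value commutes with this integral. We first bound a coalition's surplus for fixed $z$. That bound can be negative, so we then use the monotonicity of the $\rho_i$ to control its integral.

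#### Reducing to two variables

Fix a nonempty proper coalition $S$, and let $T=N\setminus S$. Define
$$\Delta(s,t)=st\int_0^1\!\!\int_0^1\alpha\,f''(\alpha s+\beta t)\,d\alpha\,d\beta.$$

**Lemma 7.1.** *Let $u_i>0$ be numbers with sum $U\le3$. Put $w(A)=f(u_A)$, $s=u_S$ and $t=u_T$. Then*
$$\sum_{i\in S}\mathrm{Sh}_i(w)-f(s)\ge\Delta(s,t).$$

*Proof.* As in Owen (1972), generate the random order by independent uniform arrival times $\tau_l\in[0,1]$. With a further independent uniform variable $\xi$,
$$\mathrm{Sh}_i(w)=u_i\,\mathbb E f'(P_i),\qquad P_i=\xi u_i+\sum_{l\ne i}u_l\mathbf 1_{\{\tau_l<\tau_i\}}.$$
Reflecting all the uniform variables shows that $P_i$ and $U-P_i$ have the same law. We may thus replace $f'$ by
$$\varphi(x)=\tfrac12[f'(x)+f'(U-x)].$$

This function is concave on $[0,U]$. Indeed, $f'''(x)=2(x-2)/(1+x)^4$ is nonpositive on $[0,2]$. If $x\in(2,U]$, then $f'''(x)\le2/81$, while $U-x<1$ gives $f'''(U-x)\le-1/8$. The case $U-x>2$ is symmetric.

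For $i\in S$, the contribution of $T$ to $P_i$ is a convex combination of the variables $t\mathbf 1_{\{\tau_l<\tau_i\}}$, $l\in T$. By concavity, merging $T$ into one player of weight $t$ cannot increase $\mathrm{Sh}_i$.

In the merged game, condition on $\xi$ and on the arrival time $\tau$ of the merged player. By Jensen's inequality and symmetry, that player receives at most
$$t\,\mathbb E\varphi(\xi t+\tau s)=t\,\mathbb Ef'(\xi t+\tau s)=\frac1s\int_0^s[f(x+t)-f(x)]\,dx.$$
The Shapley values sum to $f(s+t)$, so
$$\sum_{i\in S}\mathrm{Sh}_i(w)-f(s)\ge f(s+t)-f(s)-\frac1s\int_0^s[f(x+t)-f(x)]\,dx.$$
Integration by parts turns the right side into $s^{-1}\int_0^sx[f'(x+t)-f'(x)]\,dx=\Delta(s,t)$. ∎

#### Integrating the bound

Suppose that $k_N\le k^*$. Since $k^*<3$, Lemma 7.1 gives
$$\sum_{i\in S}\mathrm{Sh}_i(W_1)-W_1(S)\ge\int_0^\infty\Delta(u_S(z),u_T(z))\,dz.\tag{7.5}$$
Introduce
$$H(s,t)=st\int_0^1\!\!\int_0^1\frac{\alpha\,d\alpha\,d\beta}{(1+\alpha s+\beta t)^2}=\frac ts\int_0^sf'(x)\,\frac{1+x}{1+x+t}\,dx.$$
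Differentiating the first expression gives
$$sH_s+tH_t-H=\Delta.\tag{7.6}$$
The second expression shows that $H_t\ge0$. Since $(1+x)/(1+x+t)$ increases in $x$, it also gives
$$H_s\ge\frac ts\cdot\frac{1+s}{1+s+t}\Big[f'(s)-\frac{f(s)}s\Big]\ge0\qquad\text{for }0<s\le k^*.$$

Now $zu_A'=\rho_A'-u_A$ for every coalition $A$. By (7.6),
$$\frac d{dz}\big[zH(u_S,u_T)\big]=\rho_S'H_s+\rho_T'H_t-\Delta(u_S,u_T).$$
Because $0\le H\le st/2$ and $u_A=O(1\wedge z^{-1})$, the expression in brackets vanishes at $0$ and at $\infty$. Therefore
$$\int_0^\infty\Delta(u_S,u_T)\,dz=\int_0^\infty(\rho_S'H_s+\rho_T'H_t)\,dz\ge0.$$
Together with (7.5), this proves part 1.

#### Proving sharpness

**Lemma 7.2.** *Let Line $0\notin A$ have claims $\varepsilon Y_0$, and let $\tilde m_0=\lambda_0\kappa_0\mathbb EY_0$. As $\varepsilon\downarrow0$,*
$$W_1(A\cup\{0\})-W_1(A)=\frac{\tilde m_0}\delta\,\varepsilon\ln(1/\varepsilon)\,\big[f'(k_A)+o(1)\big].$$

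*Proof.* Let $u_0$ and $\rho_0$ refer to the unscaled claims. Since $|f''|\le1$ and $\int u_0(z/\varepsilon)^2dz=O(\varepsilon)$, formula (3.4) shows that the left side equals
$$\varepsilon\int_0^\infty f'(u_A(z))\,\rho_0(z/\varepsilon)\,\frac{dz}z+O(\varepsilon).$$
The range $z<\varepsilon$ contributes $O(\varepsilon)$ because $u_0\le k_0$. So does the range $z>1$, because $f'(u_A)\le u_A=O(1/z)$. On the remaining range, the substitution $z=\varepsilon^y$ gives
$$\varepsilon\ln(1/\varepsilon)\int_0^1f'(u_A(\varepsilon^y))\,\rho_0(\varepsilon^{y-1})\,dy.$$
By dominated convergence, the last integral tends to $f'(k_A)\tilde m_0/\delta$. ∎

Given $k>k^*$, choose $k'\in(k^*,k)$, so that $f(k')/k'>f'(k')$. By convergence of Riemann sums, there is an integer $q$ with
$$\frac1{q+1}\sum_{l=0}^qf'(lk'/q)>f'(k').$$
Take $q$ identical lines of index $k'/q$, and a Line 0 of index $k-k'$ with claims $\varepsilon Y_0$. The number of predecessors of Line 0 is uniform on $\{0,\dots,q\}$. For small $\varepsilon$, Lemma 7.2 gives
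$$\mathrm{Sh}_0(W_1)>W_1(N)-W_1(N\setminus\{0\}).$$
The coalition $N\setminus\{0\}$ therefore receives less than its own value. ∎

**Remark 7.3.** A known sufficient condition for the Shapley value to lie in the core is average convexity (Iñarra and Usategui, 1993). It requires in particular that $\sum_{i\in S}\partial_{0i}W_1(S\setminus\{i\})\ge0$ when $0\notin S$. In the construction above, take any $k'>1$ and $q$ with $k'(1-1/q)\ge1$. By Lemma 7.2, this sum is negative for $S=N\setminus\{0\}$ and small $\varepsilon$. Average convexity therefore does not yield part 1 of Theorem 4.4.

### 7.5 Proof of Theorem 4.5

Consider a coalition of $\ell\ge2$ lines, of which a fraction $\theta_j$ are copies of Line $j$. Write $\rho_\theta$, $\tilde m_\theta$ and $\tilde v_\theta$ for the $\theta$-weighted averages. Put $E_0=\rho_\theta+z/\ell$ and $E_1=E_0+\rho_i/\ell$. The barrier of this coalition, and its increment when a copy of Line $i$ joins, are respectively
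$$\int_0^\infty\frac{z\rho_\theta'}{E_0}\,dz\qquad\text{and}\qquad\frac1\ell\int_0^\infty\Big[\frac{z\rho_i'}{E_1}-\frac{z\rho_\theta'\rho_i}{E_0E_1}\Big]dz.$$

By Lemma 3.1, each $\rho_j$ lies between two positive multiples of $z\wedge1$, and $z\rho_j'=O(z\wedge z^{-1})$. Uniformly in $\theta$ and $\ell$, both integrands are thus $O(1)$ on $(0,1)$, $O(1/z)$ on $(1,\ell)$, and $O(\ell/z^2)$ on $(\ell,\infty)$. The first and last ranges contribute $O(1)$ to the integrals.

On $(1,\ell)$, substitute $z=\ell^y$. For $0<y<1$, we have $z^2\rho_j'(z)\to\tilde v_j/(2\delta)$ and $E_0,E_1\to\tilde m_\theta/\delta$, uniformly in $\theta$. By dominated convergence, the barrier and the increment equal
$$\Big[\frac{\tilde v_\theta}{2\tilde m_\theta}+o(1)\Big]\ln\ell\qquad\text{and}\qquad\Big[\frac{\tilde m_i}{\tilde m_\theta}\Big(d_i-\frac{\tilde v_\theta}{2\tilde m_\theta}\Big)+o(1)\Big]\frac{\ln\ell}\ell,$$
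uniformly in $\theta$. The first formula gives the stated barrier.

In a random order, the number $\ell$ of predecessors of a given copy is uniform on $\{0,\dots,nq-1\}$. Given $\ell$, each $\theta_j$ is a hypergeometric proportion. Its mean is within $1/\ell$ of $1/n$, and its variance is at most $1/\ell$. The expectation of the second bracket therefore tends to $n\tilde m_i(d_i-\bar d)/\tilde m_N$ as $\ell\to\infty$, uniformly in $q$.

Average over $\ell$, multiply by $q$, and use $\sum_{2\le\ell<nq}(\ln\ell)/\ell\sim(\ln q)^2/2$. This gives the stated charge. If the $d_i$ are not all equal, one of them exceeds their weighted average $\bar d$. ∎

### 7.6 Proof of Theorem 5.1

We drop the subscript $S$. The reserve is a regular diffusion on $(0,b]$, instantaneously reflected at $b$, with drift $m(Z)$ and variance rate $v(Z)$. It does not reach $0$ (Appendix A).

We use the following standard facts (Kallenberg, 2002, Chapter 23). Such a diffusion is recurrent if its scale measure is infinite near $0$, and otherwise it tends to $0$. In the recurrent case, ratios of occupation times converge almost surely to the corresponding ratios of speed measures.

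Let $\Gamma(z)=2\delta z(z+\rho(z))$. Lemma 3.1 gives $G'=v/\Gamma$ and $\Gamma'=2m+4\delta z$. Under the substitution $x=G(z)$,
$$\frac{2m}v\,dx=\frac{2m}\Gamma\,dz=d\ln(\Gamma h).$$
Up to constants, the speed measure is therefore $h\,dz$, and the scale measure is $v\,dz/(\Gamma^2h)$. As $z\to\infty$, we have $h=O(z^{-2})$. As $z\downarrow0$,
$$h(z)=z^{-2/(1+k)+o(1)},\qquad\frac v{\Gamma^2h}=z^{-2k/(1+k)+o(1)}.$$

If $k>1$, the speed measure is finite and the scale measure is infinite near $0$. The empirical distribution of $Z$ then converges to $\nu_S$.

If $k\le1$, then $\rho(z)\le z$, so $h(z)\ge1/z$ on $(0,1]$. The speed measure is infinite, but finite on each $[\varepsilon,b]$. Whether or not $X$ is recurrent, the fraction of time it spends in $[\varepsilon,b]$ tends to zero.

In both cases,
$$C(t)=x-X(t)+\int_0^tm(Z(s))\,ds+M(t),$$
where $M$ is a continuous martingale with $\langle M\rangle_t\le\tilde vt$. Thus $M(t)/t\to0$ almost surely. Since $m$ is bounded and continuous with $m(0+)=0$, parts 1 and 2 follow. Part 3 follows from
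$$\frac d{dz}\ln\frac{h_T}{h_S}=\frac2{z+\rho_S}-\frac2{z+\rho_T}>0.\qquad∎$$

## 8 Conclusion

Under the diffusion approximation with cheap excess-of-loss reinsurance, independent lines can always share the gain from collaboration in a stable way. For fully capitalized lines with equally weighted, unbounded dividends, convexity is guaranteed exactly up to index $1$, and stability of the Shapley value exactly up to index $k^*$. Large portfolios have a large index. For them, the allocation of Theorem 4.1 remains stable while the Shapley value can fail.

Theorem 4.4 is proved only for $p=1$, and we do not know whether $k^*$ is also the threshold for $W_p$ with $p>1$. The proofs rely on independence, which makes $\rho_S$ additive, and on cheap reinsurance, which makes $\rho_S(z)/z$ nonincreasing. The corresponding questions for dependent lines or more expensive reinsurance are not treated here.

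## Appendix A: Proof of Proposition 3.2

We drop the subscript $S$ and let $g$ be the proposed value function. Differentiating $g(G(z))=\rho(z)e^{L(z)}$ gives
$$g'(G(z))=e^{L(z)},\qquad g''(G(z))=-e^{L(z)}/z.$$
Letting $z\to\infty$ shows that $g$ is $C^2$ at $b$. Thus $g$ is concave and $g'\ge1$. Moreover,
$$\frac d{dz}\ln g(G(z))=\frac{\rho'}{\rho(1+u)}\ge\frac{(\ln\rho)'}{1+k},$$
so $g(0+)=0$. By (3.1), the expression
$$\max_{(\pi_i)}\sum_{i\in S}\lambda_i\Big[\kappa_i\mu_i(\pi_i)g'(x)+\tfrac12\sigma_i^2(\pi_i)g''(x)\Big]-\delta g(x)$$
vanishes on $(0,b)$, with maximizer $\pi_i=\kappa_iG^{-1}(x)$. For $x\ge b$, it equals $-\delta(x-b)\le0$.

*Upper bound.* For an admissible strategy, let $\tau_l=\inf\{t:X(t)\le1/l\}$. Apply Itô's formula to $e^{-\delta t}g(X(t))$ up to $t\wedge\tau_l$. The stochastic integral is a martingale, since $g'$ is bounded on $[1/l,\infty)$. Using $g\ge0$ and $g'\ge1$, we obtain
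$$\mathbb E\int_{[0,t\wedge\tau_l]}e^{-\delta s}\,dC(s)\le g(x).$$
The reserve has no upward jumps and is absorbed at zero, so letting $t,l\to\infty$ captures all dividends. Hence $V\le g$.

*Lower bound.* Use the proposed retentions with a barrier $b'<b$. The coefficients are Lipschitz on $[0,b']$, because $\mu_i$ and $\sigma_i$ are Lipschitz and $G'$ is bounded away from zero on bounded intervals. They also vanish at $0$. For $x>0$, the reflected equation therefore has a strong solution that stays positive.

The integrand of the stochastic integral is now bounded, since the volatility is $O(x)$ and $xg'(x)\le g(x)$. Itô's formula shows that the strategy earns
$$(x-b')^++\frac{g(x\wedge b')}{g'(b')}.$$
This tends to $g(x)$ as $b'\uparrow b$, so $V=g$.

For the barrier $b$ itself, the coefficients are continuous on $(0,b]$ with positive variance, and Lipschitz near $0$. The reflected equation has a weak solution, unique in law, which stays positive. The same calculation shows that it earns $g(x)$. ∎
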